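\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\e}{\epsilon}
\newcommand{\dth}{\Delta\theta}

\title{KPZ scaling limits and fluctuations of online least-squares SGD with short-range covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Balasubramanian, Ghosal and He predicted that online least-squares Stochastic Gradient Descent (SGD) with short-range covariance has Kardar--Parisi--Zhang (KPZ) scaling limits. We prove this for features supported on a random window of coordinates, under a condition on the bottom of the spectrum that covers spline regression. The feature law is fixed and need not be solvable, and the update matrices may have entries of both signs. For small step-size $\eta$, we couple SGD to the multiplicative stochastic heat equation with small \emph{relative} error, for polynomially many units of the equation's time. As a result, the logarithm of the error converges to the KPZ equation after order $d\eta^{-3}$ iterations, and later to the KPZ fixed point and the directed landscape. Applications include a Tracy--Widom law and a freezing transition for the risk. For feature patterns with a bounded density, we also find the almost sure convergence rate through order $\eta^3$, uniformly in the dimension $d$. For Gaussian features with the same covariance, we show that KPZ roughening never occurs.
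\end{abstract}

\tableofcontents

\section{Introduction}

High-dimensional limit theorems for Stochastic Gradient Descent (SGD) usually describe a deterministic trajectory with Gaussian fluctuations around it. This paper shows that the simplest instance of the algorithm can belong to a different universality class. Consider the linear model $Y=\langle X,\theta^*\rangle$ in $\R^d$ and the iteration
\[
\theta^{n+1}=\theta^n+\eta\,(Y^n-\langle X^n,\theta^n\rangle)X^n ,
\]
where $(X^n,Y^n)$ are independent copies of $(X,Y)$, independent of $\theta^0$. The error $\dth^n=\theta^n-\theta^*$ satisfies
\begin{equation}\label{eq:rec}
\dth^n=\Phi^{n,k}\dth^k,\qquad \Phi^{n,k}:=\big(I-\eta X^{n-1}(X^{n-1})^\top\big)\cdots\big(I-\eta X^{k}(X^{k})^\top\big).
\end{equation}
If the labels are noisy, \eqref{eq:rec} still holds for the difference of two runs on the same data, and our results apply to that difference.

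Balasubramanian, Ghosal and He \cite{BGH} regard the coordinate $i$ of $\dth^n_i$ as a spatial variable, so that SGD becomes an interacting particle system. For smooth covariances, where the interaction has long range, they obtain linear ODEs and SDEs in the limit. They also predict \cite[Section 1.4]{BGH} that short-range covariances lead to the KPZ equation and the KPZ fixed point.

We show that the answer depends on more than the covariance. If each sample involves only a few neighboring coordinates, both predicted limits appear, with $\log|\dth^n_i|$ as the height function. If the samples are Gaussian with the same covariance, the height function stays flat at all times.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p(\PP)$ norm. Constants $c,C$ do not depend on $d$ or $\eta$. Let $\rho_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. For a space-time white noise $W$, let $Z(t,x|s,y)$ be the Green's function of the stochastic heat equation (SHE) on the line,
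\[
\partial_tZ=\tfrac12\partial_x^2Z+ZW,\qquad Z(s,\cdot|s,y)=\delta_y ,
\]
and put $\cZ(t,x|s,y)=Z(t,x|s,y)/\rho_{t-s}(x-y)$. Logarithms of positive solutions of the SHE are the Hopf--Cole solutions of the KPZ equation $\partial_th=\frac12\partial_x^2h+\frac12(\partial_xh)^2+W$. We write $\mathcal L(y,s;x,t)$ for the directed landscape \cite{DOV}. The KPZ fixed point started from $f$ is $\sup_y\{f(y)+\mathcal L(y,0;x,t)\}$; see \cite{MQR,NQR}.

\subsection{Assumptions}

Coordinates are indexed by $\Z/d\Z$, with representatives in $(-d/2,d/2]$.

\begin{assumption}[Local features]\label{a1}
Fix $R\ge1$ and a random pattern $\xi=(\xi_0,\dots,\xi_R)$ with all moments finite. Let $\iota$ be uniform on $\Z/d\Z$ and independent of $\xi$. Then $X_{\iota+j}=\xi_j$ for $0\le j\le R$, and the other coordinates of $X$ vanish.
\end{assumption}

Multiplying $X$ by a random sign centers it and does not change \eqref{eq:rec}. We have $\E XX^\top=\Sigma/d$, where $\Sigma$ is the banded circulant matrix with symbol $a(k)=\E|\sum_j\xi_je^{\mathrm ijk}|^2$. Put
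\[
S=\xi_0+\dots+\xi_R,\qquad \lambda=a(0)=\E S^2,\qquad \kappa=a''(0),\qquad m=\E S^4 .
\]

\begin{assumption}[Spectral edge]\label{a2}
The only minimizer of $a$ on $(-\pi,\pi]$ is $0$, and $\lambda,\kappa>0$.
\end{assumption}

For even $d$, a minimizer at $\pi$ reduces to this case on multiplying the $j$-th coordinate by $(-1)^j$. Examples are given in Section \ref{sec:ex}. Assumptions \ref{a1} and \ref{a2} are in force throughout.

\begin{assumption}[Scaling]\label{a3}
For a fixed $\delta\in(0,1/5]$, we have $\eta\to0$ and $\eta^{-1-2\delta}\le d\le\eta^{-1/\delta}$.
\end{assumption}

This covers $\eta=d^{-b}$ for every $b\in(0,1)$, and it remains true when $\delta$ is decreased.

\medskip\noindent\textbf{Space-time scaling.} Define the mesh, the circumference, the number of iterations per unit time, and the time horizon by
\[
\e=\frac{m\eta}{\kappa},\qquad \ell=\e d,\qquad T=\frac{d}{\kappa\eta\e^2}=\frac{\kappa d}{m^2\eta^3},\qquad \tau_*=\eta^\delta\min(\eta^{-1/2},\eta d).
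\]
Note that $\tau_*\ge\eta^{-\delta}$. Let $\Lambda=\{\e i:-d/2<i\le d/2\}$, viewed modulo $\ell$, and let $|x|_\circ=\operatorname{dist}(x,\ell\Z)$. The numbers $n/T$ are called \emph{grid times}. The rescaled propagator of SGD is
\[
\Theta\Big(\frac nT,\e i\,\Big|\,\frac kT,\e j\Big):=\e^{-1}e^{\lambda\eta(n-k)/d}\,\Phi^{n,k}_{ij}.
\]
Other arguments are rounded down.

\subsection{Main results}

\subsubsection{Scaling limits}

\begin{thm}[Strong approximation]\label{thm:main}
Let Assumption \ref{a3} hold. The data can be coupled to a white noise $W$ so that the following holds for every $A\ge1$ and all small $\eta$. With probability at least $1-\eta^A$, for all grid times $0\le s<t\le\tau_*$ with $t-s\ge\delta$ and all $x,y\in\Lambda$,
\begin{align}
|\Theta(t,x|s,y)-Z(t,x|s,y)|&\le\eta^{\delta/4}\big(Z(t,x|s,y)+e^{-A(t-s+|x-y|)}\big)&&\text{if }|x|,|y|\le\ell/8,\label{eq:main}\\
|\Theta(t,x|s,y)|&\le e^{-\ell/4}&&\text{if }|x-y|_\circ\ge\ell/16.\label{eq:far}
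\end{align}
\end{thm}

The typical size of $Z(t,0|0,0)$ is $e^{-t/24}$, so \eqref{eq:main} is a bound on the relative error.

\begin{thm}[KPZ equation]\label{thm:kpz}
Let Assumption \ref{a3} hold, and let $\dth^0_i=f(\e i)$ with $f$ bounded and continuous. Then
\[
e^{\lambda\eta tT/d}\,\dth^{\lfloor tT\rfloor}_{\lfloor x/\e\rfloor}\longrightarrow\int_\R Z(t,x|0,y)f(y)\,dy
\]
in distribution, uniformly on compact subsets of $(0,\infty)\times\R$. If $f=e^{h_0}$, the logarithm of the left side converges to the solution of the KPZ equation started from $h_0$.
\end{thm}

\subsubsection{Fluctuations}

\begin{thm}[Directed landscape and KPZ fixed point]\label{thm:fluc}
Let Assumption \ref{a3} hold, let $\tau\to\infty$ with $\tau\le\tau_*$, and put $\chi=(\tau/2)^{1/3}$.
\begin{enumerate}
\item In distribution, uniformly on compact subsets of $\{0\le s<t\}\times\R^2$,
\[
\chi^{-1}\Big(\log|\Theta(\tau t,2\chi^2x\,|\,\tau s,2\chi^2y)|+\frac{\tau(t-s)}{24}\Big)\longrightarrow\mathcal L(y,s;x,t).
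\]
\item Let $f$ be continuous and bounded above. Let $\dth^0_j=\zeta_j\exp(\chi f(\e j/2\chi^2))$, where either all $\zeta_j=1$ or the $\zeta_j$ are i.i.d.\ $N(0,1/\e)$. With $n=\lfloor\tau tT\rfloor$ and $i=\lfloor2\chi^2x/\e\rfloor$,
\[
\chi^{-1}\Big(\log|\dth^n_i|+\frac{\lambda\eta n}{d}+\frac{\tau t}{24}\Big)\longrightarrow\sup_y\{f(y)+\mathcal L(y,0;x,t)\}
\]
in the sense of finite-dimensional distributions on $(0,\infty)\times\R$.
\end{enumerate}
\end{thm}

\begin{rem}
The case $f=0$ shows that an isotropic Gaussian initial error produces the flat KPZ fixed point. The feature law enters only through $\lambda,\kappa$ and $m$. For $d\ge\eta^{-3/2}$, the theorem covers $d\eta^{-3}\ll n\le d\eta^{-7/2+\delta}$. We do not prove a fluctuation theorem at fixed $\eta$. Theorem \ref{thm:rate} below does apply to fixed small $\eta$, all large $d$, and infinite time.
\end{rem}

\subsection{Related work}

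\textbf{High-dimensional limits of SGD.} Besides \cite{BGH}, limits given by ODEs, SDEs or Volterra equations are obtained in \cite{BGJ,CP,GJ}. Sparse updates are studied in \cite{EP}. Steinerberger \cite{St} showed that the related Kaczmarz iteration converges along the smallest singular vectors. Our regime is one in which many such directions compete. We know of no earlier KPZ limit theorem for SGD.

\medskip\noindent\textbf{KPZ universality.} Convergence to the KPZ equation over bounded macroscopic times goes back to \cite{BG,AKQ}; see \cite{GHS} for strong rates. For linear dynamics that conserve mass, the equation appears in the far tail of the propagator \cite{BC,DPS}. The averaging process of \cite{DPS} corresponds to $\xi=(1,-1)$ and $\eta=1/2$, so it has $\lambda=0$. In our setting KPZ governs the dominant entries, and hence the risk. Pikovsky and Politi \cite{PP} predicted KPZ behavior for Lyapunov vectors of extended systems.

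Beyond bounded times, Krishnan and Quastel \cite{KQ} and Ransford \cite{Ra} proved one-point Tracy--Widom limits for polymers with positive weights. With inverse temperature $\sqrt\eta$, the horizon in \cite{Ra} matches ours. Theorem \ref{thm:main} treats signed weights and the whole space-time field. Transferring such limits by a coupling with a solvable model is an idea used in \cite{ABC}.

\section{Applications and examples}

\subsection{Fluctuations and decay of the risk}

Put $\cR_n=e^{2\lambda\eta n/d}\|\dth^n\|^2$. The mean square error is $\|\dth^n\|^2/d$. The prediction error $\langle\dth^n,\Sigma\dth^n\rangle/d$ is within constant factors of it, so the results below describe both.

\begin{prop}[Tracy--Widom law]\label{prop:tw}
Let Assumption \ref{a3} hold, let $\dth^0$ be a coordinate vector, and let $\tau=n/T\to\infty$ with $\tau\le\tau_*$. Then $\tau^{-1/3}\big(\log(\cR_n/\e)+\tau/12\big)$ converges in distribution to the GOE Tracy--Widom law.
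\end{prop}

\begin{prop}[Freezing transition]\label{prop:freeze}
Let Assumption \ref{a3} hold, let $\dth^0\sim N(0,I_d)$, and let $n/(T\log\ell)\to r\in(0,\infty)$. Then, in probability,
\[
\frac{\log\cR_n}{\log\ell}\longrightarrow\begin{cases}1+r/4,& r\le3/2,\\ (9r/4)^{1/3}-r/12,& r\ge3/2.\end{cases}
\]
Moreover $\E\cR_n\ge\ell^{1+r/4-o(1)}$ for every $r$. Hence, for $r>3/2$, the typical risk is smaller than the mean risk by a power of $\ell$.
\end{prop}

By the Furstenberg--Kesten theorem, $\gamma=\lim_nn^{-1}\log\|\Phi^{n,0}\|$ exists almost surely and is deterministic. For $\dth^0\sim N(0,I_d)$, it is also the limit of $n^{-1}\log\|\dth^n\|$, by Borel--Cantelli.

\begin{thm}[Almost sure rate]\label{thm:rate}
Suppose that $\xi$ has a bounded density on $\R^{R+1}$, and fix $\delta\in(0,1/5]$. As $\eta\to0$, uniformly over all $d\ge\eta^{-1-2\delta}$,
\[
d\gamma=-\lambda\eta-\frac{m^2}{24\kappa}\,\eta^3+o(\eta^3).
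\]
\end{thm}

For gradient descent on the population loss, the corresponding quantity is $d\log(1-\lambda\eta/d)=-\lambda\eta+o(\eta^3)$. Thus SGD is almost surely faster, by an amount that does not vanish as $d\to\infty$.

\subsection{Additional insights and specific examples}\label{sec:ex}

By Theorem \ref{thm:fluc}, height differences between distant coordinates reach order $\tau^{1/3}$. This cannot follow from any assumption on the covariance alone.

\begin{prop}[Gaussian features]\label{prop:gauss}
Let $d$ be odd, let $\dth^0\sim N(0,I_d)$, and replace the law of $X$ by $N(0,\Sigma/d)$. There is an absolute constant $C$ such that, for all $\eta,n,i,j$ and $r>0$,
\[
\PP\big(\big|\log|\dth^n_i|-\log|\dth^n_j|\big|>r\big)\le Ce^{-r/8}.
\]
\end{prop}

\noindent\textbf{Spline regression.} Let $X$ list the values of the $d$ periodic cardinal B-splines of degree $R$ at a uniform point of the circle, with $d$ even. Assumption \ref{a1} holds. The Euler--Frobenius polynomials have simple negative roots \cite{Sch}, which gives $a(k)=c\prod_{j=1}^R(b_j+\cos k)$ with all $b_j>1$. So Assumption \ref{a2} holds after alternating signs. For $R=1$ we get $\lambda=\kappa=1/3$ and $m=1/5$. For $R\ge2$ the updates have entries of both signs, even after this change.

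\medskip\noindent\textbf{Gaussian patterns.} Let $(\xi_0,\xi_1)$ be centered Gaussian with unit variances and correlation $-b\in(-1,0)$. Then $\lambda=2-2b$, $\kappa=2b$ and $m=3\lambda^2$, and Theorem \ref{thm:rate} applies as well.

\section{Proof overview}\label{sec:over}

The proof of Theorem \ref{thm:main} has two parts. Section \ref{sec:short} couples SGD to the SHE over time intervals of bounded length, with error nearly $\e^{1/2}$. Moment bounds cannot carry this beyond times of order $\log(1/\e)$, because the moments of $Z$ grow exponentially while $Z$ itself decays. Monotonicity is also unavailable, because the updates are signed. Section \ref{sec:long} instead builds a positive random supersolution from the SHE and proves a Harnack inequality for it. Each time step then adds an error of at most about $\e^{1/2}$ times the supersolution, so the errors accumulate only linearly.

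We use the following known facts.
\begin{itemize}
\item[(F1)] \cite{AJRS} The field $Z$ is continuous and positive, and has the semigroup property. The kernel $Z(t,\cdot|s,\cdot)$ depends only on $W$ in $[s,t]$. The law of $Z$ is invariant under shifts and under $(t,x|s,y)\mapsto(-s,y|-t,x)$. The field $\cZ$ has mean one and is stationary in $x$. Almost surely it grows at most polynomially in $(x,y)$, uniformly on bounded time sets. For each real $p$, $\E\cZ^p$ is bounded for $t-s\le4$. By the semigroup property, $\|\cZ\|_p\le e^{C_p(1+t-s)}$ for $p\ge1$.
\item[(F2)] \cite[Theorem 2.8(i)]{Wu2}, applied to the KPZ line ensemble. For all $s<t$ and $p\ge1$, the field $H(x,y)=\log\cZ(t,x|s,y)$ satisfies $\|H(x,y)-H(x',y)\|_p\le\|N(0,1)\|_p\,|x-x'|^{1/2}$. By (F1), the same holds in $y$.
\item[(F3)] \cite[Theorem 1.2]{DT} and \cite{CG}. For $\cZ=\cZ(t,0|0,0)$ and $p,\theta>0$, as $t\to\infty$,
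\begin{gather*}
\E\cZ^p=e^{t(p^3-p)/24+o(t)},\qquad \PP\big(\log\cZ\ge t(\tfrac{p^2}8-\tfrac1{24})\big)=e^{-tp^3/12+o(t)},\\
\PP\big(\log\cZ\le-\tfrac t{24}-\theta t\big)\le e^{-c(\theta)t}.
\end{gather*}
\item[(F4)] \cite{Wu1} Part 1 of Theorem \ref{thm:fluc} holds with $Z$ in place of $\Theta$, as $\tau\to\infty$. Also, $4^{1/3}\sup_y\mathcal L(y,0;0,1)$ has the GOE Tracy--Widom law \cite{Jo}.
\end{itemize}

\section{Proofs for the scaling limits}

\subsection{Coupling over bounded times}\label{sec:short}

Let the samples arrive at the jumps of an independent Poisson process $N_t$ of rate $T$. Each site $z=\e\iota$ then receives patterns at rate $T/d\asymp\e^{-3}$. Let $\tilde N(du,z,d\xi)$ be the compensated point measure. Put
\[
\mu=\frac{\lambda\eta T}{d}=\frac{\lambda}{\kappa\e^2},\qquad G(t,\e i|s,\e j)=\e^{-1}e^{\mu(t-s)}\Phi^{N_t,N_s}_{ij}.
\]

\noindent\textbf{The coupling.} A \emph{cell} is a set $B=(u_B,u_B+\e^2]\times[z_B,z_B+\e)$ with $u_B\in\e^2\Z_+$ and $z_B\in\Lambda$. The variable $Y_B=-\eta\e\int_BS^2\,d\tilde N$ has variance $\eta^2\e^4mT/d=\e^3$, which is the area of $B$. It is a sum of $\lceil1/\eta\rceil$ centered i.i.d.\ variables with bounded standardized moments.

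Bobkov's theorem \cite{Bo} states that a standardized sum of $n$ i.i.d.\ variables with bounded standardized moment of order $p+2$ is within $C_pn^{-1/2}$ of $N(0,1)$ in the $p$-Wasserstein distance. So the quantile coupling gives $W(B)\sim N(0,\e^3)$ with
\begin{equation}\label{eq:couple}
\|Y_B-W(B)\|_p\le C_p\e^2\qquad\text{for all }p\ge2.
\end{equation}
Do this independently in each cell. Then sample $W$ inside each cell given $W(B)$, and independently outside the cells. The result is a white noise.

\medskip\noindent\textbf{Mild equations.} Fix a starting point $(s,y)$ with $y\in\Lambda$. In the rest of this subsection, time is measured from $s$, and we write $G_t(x)$ and $Z_t(x)$. All bounds are uniform in $s$. Let $\psi(k)=(a(\e k)-\lambda)/(\kappa\e^2)$, and for $x\in\e\Z$ let
\[
q^0_t(x)=\frac1{2\pi}\int_{-\pi/\e}^{\pi/\e}e^{\mathrm ikx-t\psi(k)}dk,\qquad q_t(x)=\sum_{n\in\Z}q^0_t(x+n\ell).
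\]
The matrix $\exp(-t(\Sigma-\lambda)/\kappa\e^2)$ has entries $\e q_t(x-z)$. Duhamel's formula gives
\begin{align}
G_t(x)&=q_t(x-y)-\eta\e\sum_{i,j=0}^R\sum_{z\in\Lambda}\int_0^t\!\!\int\xi_i\xi_j\,q_{t-u}(x-z-\e i)\,G_{u-}(z+\e j)\,\tilde N(du,z,d\xi),\label{eq:mildG}\\
Z_t(x)&=\rho_t(x-y)+\int_0^t\!\!\int_\R\rho_{t-u}(x-z)Z_u(z)\,W(du,dz).\label{eq:mildZ}
\end{align}

Fix $M\ge1$, $\alpha\in[0,1)$ and $p\ge2$. Constants may depend on them. Put
\[
\bar t=t+\e^2,\qquad\omega_t=\e^\alpha\,\bar t^{\,-\alpha/2},\qquad K_t(x)=\sum_{n\in\Z}\frac{e^{-2M|x+n\ell|}}{\bar t+(x+n\ell)^2}.
\]
These functions change by bounded factors when $t$ changes by $O(\e^2)$ and $x$ by $O(\e)$. Call a quantity \emph{negligible} if it is $O(e^{-M'\ell})$ for every $M'$. Since $\ell\ge\e^{-\delta}$, a negligible quantity times any power of $\e^{-1}\ell$ is $O(\omega_tK_t(x))$, uniformly in $x$ and $t\le4$.

\begin{lemma}\label{lem:heat}
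For $t\le4$ and $x\in\e\Z$, we have $q_t(x)^2\le CK_t(x)$. For $t,t'\in[\e^2,4]$ with $|t-t'|\le\e^2$, and real $x,x'$ with $|x-x'|\le(R+1)\e$,
\[
\rho_t(x)^2\le CK_t(x),\qquad|\rho_t(x)-\rho_{t'}(x')|^2\le C\omega_tK_t(x).
\]
If also $x\in\e\Z$ and $|x|\le0.9\ell$, then $|q_t(x)-\rho_t(x)|^2\le C\omega_tK_t(x)$.
\end{lemma}

\begin{proof}
Take any $M'\ge M+1$, and put $w_t(x)=\bar t^{\,-1/2}\exp(-M'|x|-|x|\bar t^{\,-1/2})$. The integrand of $q_t^0$ is entire and periodic. Move the contour to $\zeta=k+\mathrm ib$, where $b=\operatorname{sgn}(x)(M'+\bar t^{\,-1/2})$. Then $\e|b|\le2$ and $tb^2\le C$. Since $a$ is a real, even trigonometric polynomial, Assumption \ref{a2} gives
\[
\operatorname{Re}\psi(\zeta)\ge ck^2-Cb^2,\qquad|\psi(\zeta)-\zeta^2/2|\le C\e^2|\zeta|^4 .
\]
Hence $|q^0_t|\le Cw_t$.

For $t\ge\e^2$, make the same shift in the Fourier integral for $\rho_t$. We have $|e^{-t\psi(\zeta)}-e^{-t\zeta^2/2}|\le Ct\e^2|\zeta|^4e^{-ctk^2}$, and the range $|k|>\pi/\e$ contributes at most $Ce^{-ct/\e^2}w_t$. So $|q^0_t-\rho_t|\le C(\e^2/t)w_t$. Direct differentiation gives $\rho_t\le Cw_t$ and $|\rho_t(x)-\rho_{t'}(x')|\le C\e t^{-1/2}w_t(x)$.

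Now $w_t(x)^2\le e^{-2M'|x|}/(\bar t+x^2)$. Summing over periods with Cauchy--Schwarz bounds $q_t^2$. If $|x|\le0.9\ell$, the terms with $n\neq0$ in $q_t(x)$ are negligible, because $M'$ is arbitrary.
\end{proof}

For $w\ge0$ on $[0,t]\times\Lambda$, let $\cS_t[w]=\e^3\sum_B\sup_uw(u,z_B)$. The sum is over cells whose time interval meets $(0,t]$, and $u$ ranges over the intersection.

\begin{lemma}\label{lem:sum}
\textup{(a)} For predictable $f$ and $0\le i,j\le R$,
\[
\Big\|\eta\e\sum_z\int_0^t\!\!\int\xi_i\xi_jf(u,z)\,\tilde N(du,z,d\xi)\Big\|_p^2\le C\,\cS_t\big[\|f\|_p^2\big].
\]
\textup{(b)} For $t\le3$ and $0\le\beta\le\e^{-2}$, with constants independent of $\beta$,
\[
\cS_t\big[e^{-\beta(t-u)}(\omega_u+\omega_{t-u})K_{t-u}(x-z)K_u(z-y)\big]\le C(1+\beta)^{-c}\,\omega_tK_t(x-y).
\]
\end{lemma}

\begin{proof}
(a) Let $\mathsf n$ be the intensity measure. Kunita's inequality \cite[Theorem 4.4.23]{Ap} bounds $\E|\int F\,d\tilde N|^p$ by $C\E(\int F^2d\mathsf n)^{p/2}+C\E\int|F|^pd\mathsf n$. Let $w_B$ be the supremum of $\|f\|_p^2$ over $B$. Each cell has intensity of order $\e^{-1}$. So the left side is at most
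\[
C\e^3\sum_Bw_B+C\e^{4-2/p}\Big(\sum_Bw_B^{p/2}\Big)^{2/p}\le C\e^3\sum_Bw_B .
\]

(b) The convolution of $(b_1^2+x^2)^{-1}$ and $(b_2^2+x^2)^{-1}$ on $\R$ is $\pi(b_1^{-1}+b_2^{-1})/((b_1+b_2)^2+x^2)$. Insert the exponential weights and periodize. With $v=t-u$, this gives
\[
\e\sum_zK_v(x-z)K_u(z-y)\le C(\bar u^{-1/2}+\bar v^{-1/2})K_t(x-y).
\]
It remains to bound $\e^\alpha\cdot\e^2\sum e^{-\beta v}(\bar u^{-(1+\alpha)/2}+\bar v^{-(1+\alpha)/2})$, where the sum has one term for each layer of cells. Since $(1+\alpha)/2<1$, H\"older's inequality bounds it by $C\e^\alpha(1+\beta)^{-c}$. Finally, $\e^\alpha\le C\omega_t$.
\end{proof}

\begin{prop}\label{prop:short}
The following hold for small $\e$.
\begin{enumerate}
\item[\textup{(a)}] For $t\le3$ and $x,y\in\Lambda$, we have $\|G_t(x)\|_p^2\le CK_t(x-y)$. This needs no upper bound on $d$.
\item[\textup{(b)}] For $t,t'\in[\e^2,3]$ with $|t-t'|\le\e^2$, and $|x-x'|\le(R+1)\e$, we have $\|Z_t(x)-Z_{t'}(x')\|_p^2\le C\omega_tK_t(x-y)$.
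\item[\textup{(c)}] For $t\in[\e^2,3]$ and $x,y\in\Lambda$ with $|y|\le\ell/4$, we have $\|G_t(x)-Z_t(x)\|_p^2\le C\omega_tK_t(x-y)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $Q=\sup_{t\le3,x}e^{-\beta t}\|G_t(x)\|_p^2/K_t(x-y)$. It is finite because $\xi$ has all moments. Apply Lemmas \ref{lem:heat} and \ref{lem:sum}, with $\alpha=0$, to \eqref{eq:mildG}. This gives $Q\le C+C(1+\beta)^{-c}Q$. Take $\beta$ to be a large constant.

(b) We may assume that $|y|\le\ell/4$ and $t\le t'$. Call a cell \emph{inner} if $\e^2\le u_B\le t-2\e^2$ and $|z_B|\le3\ell/8$. We use Burkholder's inequality $\|\int F\,dW\|_p^2\le C\int\|F\|_p^2$ and the bound $\|Z_u(z)\|_p\le C\rho_u(z-y)$ from (F1). Also,
\[
\int\rho_{t-u}(x-z)^2\rho_u(z-y)^2dz=\rho_t(x-y)^2\sqrt{t/(4\pi u(t-u))} .
\]
So times within $3\e^2$ of either endpoint in \eqref{eq:mildZ} contribute at most $C\e K_t(x-y)$ to the squared norm. The region $|z|\ge\ell/3$ contributes a negligible amount. Up to an error of the allowed size, we may therefore restrict the integrals for both $Z_t(x)$ and $Z_{t'}(x')$ to the inner cells. The remaining difference is bounded by Lemma \ref{lem:heat} and Lemma \ref{lem:sum}(b) with $\beta=0$.

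(c) Call a term \emph{admissible} if its squared $L^p$ norm is at most $C\omega_tK_t(x-y)$. For an inner cell, put $c_B=\rho_{t-u_B}(x-z_B)Z_{u_B}(z_B)$. By (b) and Lemma \ref{lem:heat}, for $(u,z)\in B$,
\[
\|\rho_{t-u}(x-z)Z_u(z)-c_B\|_p^2\le C\,w(u,z_B),\quad\text{where } w(u,z)=(\omega_u+\omega_{t-u})K_{t-u}(x-z)K_u(z-y).
\]
By the proof of (b) and Lemma \ref{lem:sum}(b),
\begin{equation}\label{eq:Zsum}
Z_t(x)=\rho_t(x-y)+\sum_{B\text{ inner}}c_BW(B)+\text{admissible}.
\end{equation}

Next consider \eqref{eq:mildG}. The difference $(q_t-\rho_t)(x-y)$ is admissible. On cells with $u_B<\e^2$ or $u_B>t-2\e^2$ we have $\omega_u+\omega_{t-u}\ge c$, so their contribution is admissible by (a) and Lemma \ref{lem:sum}. Cells with $|z_B|>3\ell/8$ contribute a negligible amount, by (a) with arbitrarily large $M$.

Put $D=G-Z$. On an inner cell, (b) and Lemma \ref{lem:heat} give, with $z=z_B$,
\[
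\|q_{t-u}(x-z-\e i)G_{u-}(z+\e j)-c_B\|_p^2\le CK_{t-u}(x-z)\|D_u(z+\e j)\|_p^2+Cw(u,z).
\]
Use the filtration generated at time $u$ by the arrivals up to $u$ and by $W$ in the completed layers of cells. Future arrivals are independent of it, and $c_B$ is known at time $u_B$. So Lemma \ref{lem:sum}(a) applies to these differences. Since $\sum_{i,j}\xi_i\xi_j=S^2$, we obtain
\begin{equation}\label{eq:Gsum}
G_t(x)=\rho_t(x-y)+\sum_{B\text{ inner}}c_BY_B+\text{admissible}+V,
\end{equation}
where $\|V\|_p^2\le C\sum_j\cS_t\big[\mathbf 1_{\text{inner}}K_{t-u}(x-z)\|D_u(z+\e j)\|_p^2\big]$.

When the cells are listed in time order, the terms $c_B(Y_B-W(B))$ are martingale differences. By Burkholder's inequality, \eqref{eq:couple} and Lemma \ref{lem:sum}(b) with $\alpha=0$, their sum has squared norm at most $C\e^4\sum_B\|c_B\|_p^2\le C\e K_t(x-y)$. So it is admissible.

Let $Q$ be the supremum of $e^{-\beta t}\|D_t(x)\|_p^2/(\omega_tK_t(x-y))$ over $t\in[\e^2,3]$ and $x\in\Lambda$. It is finite. Subtracting \eqref{eq:Zsum} from \eqref{eq:Gsum} gives $Q\le C+C(1+\beta)^{-c}Q$, and we again take $\beta$ large.
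\end{proof}

\subsection{Extension to long times}\label{sec:long}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\nu=\delta/100$. Call an event \emph{likely} if it fails with probability $O(\eta^{A+1})$. Every union bound below is over polynomially many events in $1/\eta$.

\medskip\noindent\textbf{Step 1: removing the Poisson clock.} For a grid time $t=n/T\le\tau_*$, let $\sigma(t)$ be the first point of the net $\e^{A'}\Z_+$ at which $N\ge n$. If the constant $A'$ is large, it is likely that no net interval before time $2\tau_*$ contains two arrivals. The $n$-th arrival time is within $C_p\sqrt{\tau_*/T}\le C_p\e^{2+\delta/2}$ of $n/T$ in $L^p$. So it is likely that, for all such $t$,
\begin{equation}\label{eq:clock}
N_{\sigma(t)}=tT,\qquad|\sigma(t)-t|\le\e^{2+\delta/3}.
\end{equation}
Put $\tilde G(t,x|s,y)=G(\sigma(t),x|\sigma(s),y)$, and extend it to real $x,y$ by rounding down. Since $\mu\asymp\e^{-2}$,
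\begin{equation}\label{eq:depois}
\Theta=\big(1+O(\e^{\delta/3})\big)\tilde G .
\end{equation}

\noindent\textbf{Step 2: the good event.} There is $C_0=C_0(A,\delta)$ for which the following is likely. For all grid times $s<t\le\tau_*$, the field $H(x,y)=\log\cZ(t,x|s,y)$ satisfies, for $w,w'\in[-\ell^2,\ell^2]^2$,
\begin{align}
|H(w)-H(w')|&\le C_0\sqrt{(|w-w'|_1+\e)\log(1/\e)},\label{eq:mod}\\
H(w)&\le\nu\log(1/\e)+C_0(t-s).\label{eq:up}
\end{align}
Indeed, $H$ has sub-Gaussian increments by (F2). A union bound gives \eqref{eq:mod} on $\e\Z^2$. By Dudley's inequality, the oscillation of $H$ on an $\e$-square is sub-Gaussian at scale $\sqrt\e$, which extends the bound to all points. Then \eqref{eq:up} follows from (F1), Markov's inequality on $\e\Z^2$, and \eqref{eq:mod}. With $L=C_0^2/\nu$, \eqref{eq:mod} implies
\begin{equation}\label{eq:ratio}
e^{H(w')}\le\e^{-\nu}e^{L|w-w'|_1}e^{H(w)}.
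\end{equation}

Now fix
\[
v=8A+2C_0,\qquad b=L+v+1,\qquad M=b+2L+1,
\]
and let $J$ be the union of the intervals $[z,z+\e)$ over $z\in\Lambda$ with $|z|\le\ell/4$. It is likely that, for all grid times $s<t\le\tau_*$ with $t-s\in[\delta,2]$,
\begin{align}
|\tilde G(t,x|s,y)|&\le\e^{-\nu}e^{-M|x-y|_\circ}&&(x,y\in\Lambda),\label{eq:E1}\\
\e^\nu\le\cZ(t,x|s,y)&\le\e^{-\nu}&&(|x|,|y|\le\ell),\label{eq:E2}\\
|\tilde G-Z|(t,x|s,y)&\le\e^{1/2-3\nu}e^{-M|x-y|}&&(x,y\in J).\label{eq:E3}
\end{align}
Here \eqref{eq:E1} follows from Proposition \ref{prop:short}(a) and a union bound over net times. The bound \eqref{eq:E2} follows from (F1) and \eqref{eq:mod}.

For \eqref{eq:E3}, let $s',t'$ be net times within $\e^2$ of $s,t$, and let $x,y\in\Lambda\cap J$. Take $\alpha=1-2\nu$. Parts (c) and (b) of Proposition \ref{prop:short}, and the reflection in (F1), give
\[
\|G(t',x|s',y)-Z(t,x|s,y)\|_p\le C\e^{1/2-\nu}e^{-M|x-y|}.
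\]
Take a union bound with $p$ large, and use \eqref{eq:clock}. By \eqref{eq:mod} and \eqref{eq:E2}, moving $x$ and $y$ by at most $\e$ changes $Z$ by at most $\e^{1/2-2\nu}e^{-M|x-y|}$. This proves \eqref{eq:E3}.

\medskip\noindent\textbf{Step 3: confinement.} For each pair $s<t$ in the theorem, fix grid times $s=t_0<\dots<t_k=t$ with increments in $[\delta,2]$ and $k\le2\tau_*$. Note that $k\log(1/\e)=o(\ell)$. Let $G_j$ and $Z_j$ be the kernels of $\tilde G$ and $Z$ from time $t_{j-1}$ to time $t_j$. Convolving \eqref{eq:E1} gives
\[
|\tilde G(t,x|s,y)|\le(C\e^{-\nu})^ke^{-(M-1)|x-y|_\circ}.
\]
Since $M-1\ge8A$, this and \eqref{eq:depois} prove \eqref{eq:far}.

Now let $y\in\Lambda$ with $|y|\le\ell/8$. For $x\in J$, define $g_1(x)=G_1(x,y)$, $z_1(x)=Z_1(x,y)$, and
\[
g_j(x)=\int_JG_j(x,x')g_{j-1}(x')\,dx',\qquad z_j(x)=\int_JZ_j(x,x')z_{j-1}(x')\,dx'.
\]
Let $x\in\Lambda$ with $|x|\le\ell/8$. A path from $y$ to $x$ that leaves $J$ has length at least $\ell/4$ on the circle. Hence $|\tilde G(t,x|s,y)-g_k(x)|\le(C\e^{-\nu})^ke^{-(M-1)\ell/4}$.

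The variable $Z(t,x|s,y)-z_k(x)$ is nonnegative. Its mean is $\rho_{t-s}(x-y)$ times the probability that a Brownian bridge is outside $J$ at some time $t_j$. This is at most $Cke^{-c\ell^2/\tau_*}$, and $\ell/\tau_*\to\infty$. So it is likely that, for all these $s,t,x,y$,
\begin{equation}\label{eq:exit}
|\tilde G(t,x|s,y)-g_k(x)|+|Z(t,x|s,y)-z_k(x)|\le e^{-A\ell}\le\e\,e^{-A(t-s+|x-y|)}.
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 4: a supersolution.} For $1\le j\le k$, put
\[
\phi_j(z)=e^{-b|z-y|}\mathbf 1\{|z|\le(j+1)\ell\},\qquad U_j(x)=\int_\R Z(t_j,x|s,z)\phi_j(z)\,dz .
\]
Since $\phi_{j-1}\le\phi_j$, we have $Z_jU_{j-1}\le U_j$. We claim the Harnack inequality
\begin{equation}\label{eq:harnack}
U_{j-1}(x')\le C\e^{-2\nu}e^{(b+2L)|x-x'|}\,U_j(x)\qquad(x,x'\in J,\ j\ge2).
\end{equation}
Let $|x''-x|\le1$ and $r=x'-x''$, so that $|r|\le\ell$. Then $\phi_{j-1}(z+r)\le e^{b|r|}\phi_j(z)$. Shifting both endpoints by $r$ leaves the heat kernel unchanged. So \eqref{eq:ratio} gives
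\begin{align*}
U_{j-1}(x')&=\int Z(t_{j-1},x''+r|s,z+r)\phi_{j-1}(z+r)\,dz\\
&\le\e^{-\nu}e^{(b+2L)(|x-x'|+1)}\int Z(t_{j-1},x''|s,z)\phi_j(z)\,dz .
\end{align*}
Multiply by $Z_j(x,x'')$ and integrate over $|x''-x|\le1$. By \eqref{eq:E2}, this weight has mass at least $c\e^\nu$. By the semigroup property, the resulting double integral is at most $U_j(x)$. This proves \eqref{eq:harnack}.

Put $\vartheta=\e^{1/2-6\nu}$. By \eqref{eq:E3}, \eqref{eq:harnack} and the choice of $M$,
\begin{equation}\label{eq:step}
\int_J|G_j-Z_j|(x,x')\,U_{j-1}(x')\,dx'\le\vartheta\,U_j(x)\qquad(x\in J,\ j\ge2).
\end{equation}
By \eqref{eq:E2}, $U_1(x)\ge c\e^\nu e^{-b|x-y|}$ on $J$. Hence $z_1\le\e^{-3\nu}U_1$ and $|g_1-z_1|\le\vartheta U_1$. It follows that $0\le z_j\le\e^{-3\nu}U_j$ for all $j$. With all kernels restricted to $J$,
\[
|g_j-z_j|\le Z_j|g_{j-1}-z_{j-1}|+|G_j-Z_j|\big(|g_{j-1}-z_{j-1}|+z_{j-1}\big).
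\]
By \eqref{eq:step} and induction, $|g_j-z_j|\le\e^{-3\nu}((1+\vartheta)^j-1)U_j$. Since $k\vartheta\le C\e^{\delta-6\nu}$,
\begin{equation}\label{eq:gz}
|g_k-z_k|\le C\e^{\delta-9\nu}U_k .
\end{equation}

\noindent\textbf{Step 5: comparing $U_k$ with $Z$.} By \eqref{eq:ratio},
\[
U_k(x)\le\e^{-\nu}\cZ(t,x|s,y)\int e^{-(v+1)|r|}\rho_{t-s}(x-y-r)\,dr .
\]
If $|x-y|\le v(t-s)$, then $\rho_{t-s}(x-y-r)\le e^{v|r|}\rho_{t-s}(x-y)$. Hence $U_k(x)\le2\e^{-\nu}Z(t,x|s,y)$.

Otherwise, the integral is at most $e^{-v|x-y|+v^2(t-s)/2}\le e^{-v|x-y|/2}$. Then \eqref{eq:up} and the choice of $v$ give $U_k(x)\le\e^{-2\nu}e^{-A(t-s+|x-y|)}$.

Combining these two cases with \eqref{eq:depois}, \eqref{eq:exit} and \eqref{eq:gz} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kpz}]
Given a compact set, decrease $\delta$ so that $t\ge2\delta$ on it. Up to a factor $1+o(1)$, the left side is $\e\sum_{y\in\Lambda}\Theta(t,x|0,y)f(y)$. By \eqref{eq:far}, the terms with $|y|>\ell/8$ vanish in the limit. By \eqref{eq:main}, replacing $\Theta$ by $Z$ at the rounded arguments in the other terms costs at most $C\eta^{\delta/4}(1+\e\sum_yZ)$. The law of $Z$ does not depend on $\eta$. Its Riemann sums converge locally uniformly, by the continuity and growth statements in (F1).
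\end{proof}

\section{Proofs for the fluctuations}\label{sec:fl}

\begin{proof}[Proof of Theorem \ref{thm:fluc}]
Apply Theorem \ref{thm:main} with $\delta/2$, so that the horizon is much larger than $\tau$. Note that $\chi^2\ll\tau\ll\ell$. By (F4), on compact sets the rescaled $Z$ equals $\exp(-\tau(t-s)/24+O_\PP(\chi))$. This dominates the additive term in \eqref{eq:main}. So $\Theta/Z\to1$ uniformly in probability, which proves Part 1.

For Part 2, fix $(t,x)$. For $p=1,2$, put
\[
V_p=\e\sum_{z\in\Lambda}\Big(e^{\tau t/24}\,\Theta(\tau t,2\chi^2x|0,z)\,e^{\chi f(z/2\chi^2)}\Big)^p .
\]
If all $\zeta_j=1$, then $e^{\lambda\eta n/d+\tau t/24}\dth^n_i=V_1$. In the Gaussian case, this quantity equals $V_2^{1/2}g$ with $g\sim N(0,1)$, and $\log|g|=O_\PP(1)$. So it suffices to show that
\begin{equation}\label{eq:laplace}
(p\chi)^{-1}\log|V_p|\longrightarrow\sup_y\{f(y)+\mathcal L(y,0;x,t)\}.
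\end{equation}

By Theorem \ref{thm:main}, we may restrict the sum to $|z|\le\ell/8$ and replace $\Theta$ by $Z$. This costs a factor $1+o(1)$ and an additive error $e^{-c\tau}$. All terms are now positive.

Write $z=2\chi^2y$ and fix $r>0$. Under the measure $\e\sum_z$, every fixed interval of values of $y$ has mass of order $\chi^2=e^{o(\chi)}$. So, by (F4), the part of the sum with $|y|\le r$ satisfies \eqref{eq:laplace} with the supremum taken over $[-r,r]$.

For the remaining part, let $H_\tau(y)=\chi^{-1}(\log\cZ(\tau t,2\chi^2x|0,2\chi^2y)+\tau t/24)$, with the terminal point rounded. By (F2), its increments are sub-Gaussian at scale $|y-y'|^{1/2}$, uniformly in $\tau$. By (F4), $H_\tau(0)$ is tight. Dudley's inequality on unit intervals and a union bound show that $\sup_y(H_\tau(y)-|y|)$ is tight. The heat kernel supplies the factor $e^{-\chi(x-y)^2/t}$. So for large $r$, the part with $|y|>r$ is at most $\exp(p\chi(O_\PP(1)-r^2/2t))$, where the $O_\PP(1)$ term does not depend on $r$.

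Letting $r\to\infty$ proves \eqref{eq:laplace}. The argument applies jointly to finitely many points $(t,x)$.
\end{proof}

\section{Proofs for applications}

\begin{proof}[Proof of Proposition \ref{prop:tw}]
The factors in \eqref{eq:rec} are symmetric and i.i.d., so $\Phi^{n,0}$ and its transpose have the same law. Hence $e^{\tau/12}\cR_n/\e$ has the law of $V_2$ with $f=0$ and $(t,x)=(1,0)$. Now use \eqref{eq:laplace}, (F4), and the identity $2\chi\cdot4^{-1/3}=\tau^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:freeze}]
The mechanism is that of the random energy model, as in \cite{BMR}. Put $\tau=n/T$ and $F=\e^2\sum_{x,y\in\Lambda}\Theta(\tau,x|0,y)^2$. Given the data, $\cR_n/F$ is a convex combination of squared standard Gaussians. It has mean one, and its moment of order $-1/4$ is bounded by Jensen's inequality. So it suffices to study $F$. We have $\log\ell\asymp\log(1/\e)$. Thus, by \eqref{eq:mod}, $\cZ(\tau,\cdot|0,\cdot)$ varies by a factor $\ell^{o(1)}$ on unit squares.

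\emph{Upper bound.} By rotation invariance, it suffices to bound the part of $F$ with $|y|\le\ell/16$. By Theorem \ref{thm:main}, with high probability this part is at most
\[
\ell^{o(1)}F'+C\ell e^{-2A\tau},\qquad F'=\sum_{i,j\in\Z,\ |j|\le\ell}\cZ(\tau,i|0,j)^2e^{-(i-j)^2/2\tau}.
\]
Here $A$ is arbitrary. For $0<p\le2$, subadditivity and (F3) give $\E(F')^{p/2}\le\ell^{1+r(p^3-p)/24+o(1)}$. By Markov's inequality,
\[
\frac{\log F}{\log\ell}\le\frac2p+\frac{r(p^2-1)}{12}+o_\PP(1).
\]
The choice $p=p_*:=\min(2,(12/r)^{1/3})$ gives the stated value.

\emph{Lower bound.} Choose $\ell^{1-o(1)}$ points $x_i\in[-\ell/9,\ell/9]$, spaced $\tau^2$ apart, and put $\cZ_i=\cZ(\tau,x_i|0,x_i)$. Let $\hat\cZ_i$ be the conditional expectation of $\cZ_i$ given $W$ on the strip $|z-x_i|<\tau^2/2$. The variables $\hat\cZ_i$ are independent.

The chaos expansion gives $\E(\cZ_i-\hat\cZ_i)^2=\E(e^{\mathsf L}-e^{\mathsf L'})$. Here $\mathsf L$ is the intersection local time of two independent Brownian bridges, and $\mathsf L'$ is the part accumulated inside the strip. We have $\E e^{2\mathsf L}\le e^{C\tau}$, and a bridge leaves the strip with probability at most $2e^{-c\tau^3}$. So $\E(\cZ_i-\hat\cZ_i)^2\le e^{-c\tau^3}$.

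Fix $p<p_*$, so that $rp^3/12<1$. By (F3) and independence, with high probability at least $\ell^{1-rp^3/12-o(1)}$ indices satisfy $\cZ_i\ge\frac12e^{\tau(p^2/8-1/24)}$. By \eqref{eq:main}, the unit square around each such $(x_i,x_i)$ contributes at least $\ell^{r(p^2/4-1/12)-o(1)}$ to $F$. Letting $p\uparrow p_*$ matches the upper bound.

\emph{The mean.} Since $\E\cZ^4\le\ell^C$ and $A$ is arbitrary, \eqref{eq:main} and Cauchy--Schwarz give $\E\Theta^2\ge c\,\E Z^2$ for $|x-y|\le1$ in the window. Now use (F3) with $p=2$.
\end{proof}

For Theorem \ref{thm:rate}, we must rule out cancellation over infinite times. The next lemma does this by extracting a coefficient, in the spirit of Herman's method \cite{He}.

\begin{lemma}\label{lem:poly}
Suppose that $\xi$ has a bounded density. Let $P$ be a real polynomial in $k$ independent copies of $\xi$, of degree at most two in each copy. If $c_0\ne0$ is the coefficient of some monomial in $P$, then $\|\log^-|P/c_0|\|_2\le Ck$.
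\end{lemma}

\begin{proof}
Let $k=1$, $c_0=1$ and $r\ge1$. The supremum of $|P|$ on $[-r,r]^{R+1}$ is at least $c$. By the Carbery--Wright inequality \cite{CW}, the part of this cube where $|P|\le u$ has relative volume at most $Cu^{1/2}$. So $\PP(|P|\le u)\le Cr^{R+1}u^{1/2}+C/r$. Optimizing in $r$ gives $\PP(|P|\le u)\le Cu^c$, which proves this case.

In general, write the monomial as $m_1\cdots m_k$, with one factor for each copy. Let $P_j$ be the coefficient of $m_{j+1}\cdots m_k$, which is a polynomial in the first $j$ copies. Then $P_0=c_0$, $P_k=P$, and $P_{j-1}$ is the coefficient of $m_j$ in $P_j$. Conditioning on the first $j-1$ copies gives $\|\log^-|P_j/P_{j-1}|\|_2\le C$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\Psi_t=e^{\mu t}\Phi^{N_t,0}$, which has entries $\e G(t,x|0,y)$. Its growth rate is $\Gamma=\mu+T\gamma$, and $d\gamma=-\lambda\eta+\Gamma m^2\eta^3/\kappa$. So we must show that $\Gamma\to-1/24$, uniformly in $d$. Put $\tau=r\log(1/\eta)$, with $r$ a large constant.

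\emph{Reduction to polynomial dimension.} The column of $\Psi_t$ indexed by $0$ is supported on a growing arc. Each end of the arc advances by at most $R$ sites at a time, at rate $O(\eta^{-3})$. So, outside an event of superpolynomially small probability, the arc has at most $\eta^{-4}$ sites at time $\tau+1$. Until then, the column agrees with the one in dimension $d'=\min(d,\lfloor\eta^{-5}\rfloor)$ driven by the same arrivals near $0$.

Apply Theorem \ref{thm:main} and \eqref{eq:clock} in dimension $d'$. For any $A$, outside an event of probability $O(\eta^A)$, each $t\in[\tau,\tau+1]$ has a grid time $t'$ with $|t'-t|\le1$ and
\begin{equation}\label{eq:local}
|G(t,x|0,0)-Z(t',x|0,0)|\le\tfrac12\big(Z(t',x|0,0)+e^{-t'}\big)\qquad(x\in\Lambda,\ |x|\le\e d'/8).
\end{equation}
There are at most $\eta^{-14}$ possible pairs $(t',x)$.

\emph{Upper bound.} We use fractional moments, as in \cite{CV}. Fix $0<p<1$, and put $Q=\sum_x\E|\e G(\tau,x|0,0)|^p$. Subadditivity, independence and rotation invariance give $\E\|\Psi_{k\tau}\|^p\le dQ^k$. Hence $\Gamma\le(p\tau)^{-1}\log Q$.

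Iterating Proposition \ref{prop:short}(a) with $M=2$ gives $\E|G(\tau,x|0,0)|\le e^{C\tau-|x|_\circ}$ for every $d$. So the sites with $|x|>\e d'/8$ contribute a superpolynomially small amount to $Q$. By H\"older's inequality, the event where \eqref{eq:local} fails contributes at most $C\e^{-1}e^{C\tau}\eta^{A(1-p)}$. Take $A$ large, depending on $r$ and $p$. On the remaining event, use \eqref{eq:local} and (F3), summing over all pairs $(t',x)$. This gives $Q\le\eta^{-15}e^{\tau(p^3-p)/24}$. Therefore
\[
\Gamma\le\frac{p^2-1}{24}+\frac{15}{pr}
\]
for small $\eta$. Let $r\to\infty$ and then $p\to0$.

\emph{Lower bound.} Let $\sigma$ be the time of the first arrival at site $0$ after $\tau$, and put $D=\Psi_{\sigma-}$. Repeat this construction $k$ times. The propagator at the end is
\[
\big(I-\eta\xi^k(\xi^k)^\top\big)D_k\cdots\big(I-\eta\xi^1(\xi^1)^\top\big)D_1 .
\]
Here the $D_j$ are i.i.d.\ copies of $D$. The $\xi^j$ are i.i.d.\ patterns placed at site $0$, and they are independent of the $D_j$. The $(0,0)$ entry is a polynomial in the $\xi^j$, in which $\prod_j(\xi^j_0)^2$ has coefficient $\prod_j(-\eta(D_j)_{00})$. Apply Lemma \ref{lem:poly} given the $D_j$, divide by $k$, and use the Furstenberg--Kesten theorem. This yields
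\begin{equation}\label{eq:low}
\Gamma\,\E\sigma\ge\E\log|D_{00}|+\log\eta-C .
\end{equation}

Let $n_*$ be the number of updates that touch the growing arc before time $\sigma$. The variable $\sigma-\tau$ is exponential with mean $O(\eta^3)$, and the arc grows at rate $O(\eta^{-3})$. So $\|n_*\|_2\le\eta^{-7}$. Given the arrival times and sites, $e^{-\mu\sigma}D_{00}$ is a polynomial in these $n_*$ patterns, with constant term $1$. By Lemma \ref{lem:poly}, $\|\log^-|D_{00}|\|_2\le C\eta^{-7}$.

Fix $\theta>0$ and take $r$ large. By \eqref{eq:local}, the lower tail in (F3), and a union bound over $t'$,
\[
\log|D_{00}|\ge\log\e-\tau/24-2\theta\tau
\]
outside an event of probability $O(\eta^{20})$. That event costs $o(1)$ in \eqref{eq:low}, by Cauchy--Schwarz. Since $\E\sigma=\tau+o(1)$, we get $\Gamma\ge-1/24-2\theta-2/r-o(1)$. Let $r\to\infty$ and then $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
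Almost surely $\dth^n\neq0$. The laws of $X$ and $\dth^0$ are invariant under circulant orthogonal matrices, and hence so is the law of $\dth^n$. Thus, given the moduli of the Fourier coefficients, $V=\sqrt d\,\dth^n_i/\|\dth^n\|$ has the law of
\[
r_0\zeta+\sum_{k\ge1}\sqrt2\,r_k\cos\varphi_k,\qquad\sum_{k\ge0}r_k^2=1 .
\]
Here $\zeta$ is a uniform sign, the $\varphi_k$ are uniform angles, and all are independent. In particular $\E V^2=1$.

Let $b^2=1-r_0^2$ and $0<u\le1/4$. If $b^2\le u$, Chebyshev's inequality gives $\PP(|V|\le u)\le4u$. Otherwise, use $|\E e^{\mathrm is\cos\varphi}|\le(1+cs^2)^{-1/4}$. The characteristic function of $V$ is then bounded by $(1+cb^2s^2)^{-1/4}$, and Esseen's concentration inequality gives
\[
\PP(|V|\le u)\le Cu\int_0^{1/u}(1+cb^2s^2)^{-1/4}ds\le C(u/b)^{1/2}\le Cu^{1/4}.
\]
So $\PP(|\log|V||>r/2)\le Ce^{-r/8}$. Apply this to $i$ and to $j$.
\end{proof}

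\end{document}
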